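# How Many Orders of Instantaneous Dependence Does Reinforcement Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

An environment model in Model-Based Reinforcement Learning (MBRL) predicts many state variables at once, so it must represent how they depend on each other. Zhu et al. (2023) showed that treating them as independent can give a suboptimal policy, and proposed modeling pairwise correlations. This paper determines how much dependence is enough.

Say that a model has *order* $k$ if it predicts every $k$ coordinates of the next state correctly. Consider horizon $H$, $A$ actions, and a reward that averages local terms, each influenced by at most $L$ coordinates at a time. We prove that (1) order $\Theta(LH\ln A/\varepsilon^2)$ is necessary and sufficient to find a policy that loses at most $\varepsilon$ per step, with no dependence on the state dimension; (2) the usual method, which executes the model's optimal policy, needs order $\Theta(LH^3\ln A/\varepsilon^2)$; (3) the smaller order is attained by discarding most of the model and planning in a random subsystem. The bounds match up to absolute constants once $H\ln A$ exceeds a threshold of size $(H/\varepsilon)^{o(1)}$.

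## 1 Introduction

MBRL fits a model of the environment and then optimizes a policy inside it. In high dimension the joint law of the next state is too large to fit, so common models sample its coordinates independently given the current state and action (Janner et al., 2019). Zhu et al. (2023) call such a model *lagged*, and call the structure it omits *instantaneous dependence*. They show that the omission can change the optimal policy. Their remedy is to learn a correlation matrix for the noise.

However, correlations have the same weakness one level up. Let $z$ be uniform over the vectors in $\{\pm1\}^3$ with a prescribed product. Every pair of coordinates is uniform, whichever product is prescribed. Suppose that an agent sees $z$, picks a sign vector $c$ with product $+1$, and earns $\langle c,z\rangle/3$. It can earn $1$ under one law and only $1/3$ under the other. No correlation matrix tells it whether to accept a sure payment of $2/3$ in advance.

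One can go on to model triples, quadruples, and so forth. Does this stop before it reaches the full joint law? Local dynamics and local rewards do not settle the question, because maximizing over actions makes the optimal value a function of all coordinates together.

This paper shows that it does stop, and finds where. The contributions are as follows.

- **The order that is needed.** For rewards that average local terms, it is $\Theta(LH\ln A/\varepsilon^2)$. It is governed by $H\ln A$, the information that the actions in one episode can carry.
- **The cost of planning in the whole model.** Executing the model's optimal policy multiplies the required order by $\Theta(H^2)$. A planner that uses only a random part of the model avoids this cost.
- **The discounted case.** With discount $\gamma$ and $d$ parents per coordinate, the loss decays in $k$ with exponent $\min\{1/2,\ \ln(1/\gamma)/\ln d\}$. This is sharp for every action set when $\gamma^2d\ge1$, and for large action sets otherwise.

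## 2 Related Work

### 2.1 Model-Based Reinforcement Learning

Zhu et al. (2023) give sufficient conditions for a lagged model to preserve optimal policies, and construct rewards for which it does not. Factored MDPs exclude instantaneous dependence by assumption (Kearns and Koller, 1999). Lu et al. (2025) allow it, and pay for the distance between the kernel and a factored one. Deng et al. (2022) work with transition marginals, assuming a factored linear value function. Value-aware and value-equivalent models are asked to predict selected functions of the next state (Farahmand et al., 2017; Grimm et al., 2020). Agrawal et al. (2012) bound the price of ignoring correlations in static stochastic optimization.

The closest upper bound is due to Anand and Qu (2024), and the idea of planning for a random subsystem is theirs. They obtain a gap of $\tilde O(k^{-1/2})$ by sampling $k$ homogeneous agents whose transitions are conditionally independent. Here the coordinates may differ, interact, and have arbitrarily dependent noise, and we prove matching lower bounds. Our upper bound combines the selection-bias argument of Russo and Zou (2016) with the change of measure of Kearns et al. (1999).

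### 2.2 Distributions with Equal Low-Order Marginals

Distinguishing laws with equal $k$-wise marginals is dual to approximation by polynomials of degree $k$ (Bogdanov et al., 2016). Bun and Thaler (2017) prove degree bounds of $N^{1-\delta}$ for constant-depth circuits on $N$ variables by repeatedly hiding and compressing the input. Sherstov (2022) obtains the same exponent for DNF formulas of constant width. Jayaram et al. (2026) apply his formulas to embeddings of maximum inner products.

Our lower bound follows the scheme of Bun and Thaler. It uses a variant of Špalek's (2008) dual polynomial, and secret sharing from random codes (Chen et al., 2007). To match the upper bound we need three things together: no loss in the exponent, a constant relative margin, and only $2^{O(w)}$ terms of width $w$. The cited theorems do not give this, so Appendix B proves it directly.

## 3 Preliminaries

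### 3.1 Markov Decision Process

The state $s=(s_1,\dots,s_n)$ has coordinates in finite sets of arbitrary size. There are $A\ge2$ actions, $H$ steps, a fixed initial state, transition kernels $P=(P_h)$, and known rewards
$$r_h(s,a)=\frac1B\sum_{j=1}^B r_{h,j}(s,a),\qquad r_{h,j}\in[0,1].$$
The return is $J(\pi)=\frac1H\mathbb E^\pi\sum_{h=1}^H r_h$, and value functions carry the same factor $1/H$. The *loss* of a policy is $\max_{\pi'}J(\pi')-J(\pi)$. Policies may be randomized and may depend on the history. We write $Q^*_P$ for the optimal action-value function under $P$.

### 3.2 Instantaneous Dependence

We use the noise model of Zhu et al., with the parents of each coordinate made explicit:
$$s_{h+1,i}=f_{h,i}(s_{h,\mathrm{pa}(i)},a_h,e_{h,i}).$$
The vectors $e_h$ are independent across steps. Within a step, their joint law is arbitrary.

The environment has **range** $L$ if there are sets $U_{h,j}$ of at most $L$ coordinates such that $r_{h,j}$ reads only the action and the coordinates in $U_{h,j}$, and $\mathrm{pa}(U_{h+1,j})\subseteq U_{h,j}$.

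For example, suppose that each reward term reads one coordinate. Then $L=1$ if coordinates interact only through the action and the noise. On a planar grid $L=O(H^2)$, and with at most $d\ge 2$ parents per coordinate $L\le d^H$. The range does not restrict which noise variables depend on each other.

## 4 Theory

Section 4.1 states the main theorem. Section 4.2 gives two properties of low-order models, from which Section 4.3 derives the upper bounds. Section 4.4 gives the lower bounds, and Section 4.5 treats discounting. Full proofs are in the appendices.

### 4.1 Problem Formulation

**Definition 4.1.** Kernels $\hat P$ form an **order-$k$ model** of $P$ if, for all $h,s,a$, the laws $\hat P_h(\cdot\mid s,a)$ and $P_h(\cdot\mid s,a)$ have the same marginal on every set of at most $k$ coordinates.

The lagged model has order 1, and order 2 determines all conditional covariances.

A *planner* receives a model and everything about the environment except its noise law, and outputs a policy. A *plug-in policy* is one that is greedy for $Q^*_{\hat P}$ at every state. Given $L,H,A,\varepsilon$, consider all environments with these parameters, in every dimension $n$, and all their order-$k$ models. Define:

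- $k_{\rm best}$, the least $k$ for which some planner always has loss at most $\varepsilon$;
- $k_{\rm plug}$, the least $k$ for which every plug-in policy always has loss at most $\varepsilon$.

The second requirement is an approximate form of the *optimality-consistency* of Zhu et al.

**Theorem 4.2 (Main theorem).** There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $L\ge1$, $H\ge3$, $A\ge2$ and $0<\varepsilon\le\varepsilon_0$,
$$k_{\rm best}\le L\Big\lceil\frac{H\ln A}{2\varepsilon^2}\Big\rceil,\qquad k_{\rm plug}\le L\Big\lceil\frac{2H^3\ln A}{\varepsilon^2}\Big\rceil .$$
If moreover $H\ln A\ge\exp\big(C(\ln\ln(H/\varepsilon))^2\big)$, then
$$k_{\rm best}\ge c\,\frac{LH\ln A}{\varepsilon^2},\qquad k_{\rm plug}\ge c\,\frac{LH^3\ln A}{\varepsilon^2}.$$

The extra condition holds for all large $H$ when $1/\varepsilon$ is polynomial in $H$, even with two actions.

### 4.2 The properties of an order-$k$ model

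Let $k\ge L$ and $b=\lfloor k/L\rfloor$. Draw $I=(j_1,\dots,j_b)$ uniformly from $[B]^b$, and put
$$r^I_h=\frac1b\sum_{l=1}^b r_{h,j_l},\qquad U_{h,I}=\bigcup_{l=1}^b U_{h,j_l},\qquad \Delta=\sqrt{\frac{H\ln A}{2b}} .$$
The first property is that the model is exact for the sampled reward.

**Lemma 4.3.** The optimal action-value function $Q^I_h$ for the reward $r^I$ is the same under $P$ and under every order-$k$ model of $P$. It reads only the action and the coordinates in $U_{h,I}$.

The second is that a policy cannot overfit the sample by much, since it can exploit $I$ only through its actions.

**Lemma 4.4.** Fix any kernels, a starting step and state, and optionally the first action. Let $G$ and $G^I$ be the normalized returns of a trajectory under $r$ and $r^I$. Every family of policies $(\pi^I)$ satisfies
$$\mathbb E_I\,\mathbb E^{\pi^I}[G^I-G]\le\Delta .$$

### 4.3 The conditions for approximate optimality-consistency

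**Theorem 4.5.** Let $\hat P$ be an order-$k$ model of $P$, with $k\ge L$.

1. The policy that draws $I$ once and then acts greedily for $Q^I$ has loss at most $\Delta$.
2. We have $\|Q^*_P-Q^*_{\hat P}\|_\infty\le\Delta$, and every plug-in policy has loss at most $2H\Delta$.

**Proof sketch.** The two lemmas place both optimal value functions between $\mathbb E_IQ^I-\Delta$ and $\mathbb E_IQ^I$. The first policy pays this error once. A plug-in policy may pay it at every step.

### 4.4 The conditions for optimality-inconsistency

Sampling is only one way to use exact marginals, and other ways can be better. For instance, $|x|$ has polynomial approximations of degree $k$ with error $O(1/k)$ on $[-1,1]$. So $k$-wise marginals determine the expected maximum of two averages to within $O(1/k)$, while sampling gives only $O(k^{-1/2})$. The next theorem shows that this gain disappears when there are many choices.

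**Theorem 4.6.** There are absolute constants $c_0,C_0>0$ and $\eta_0\in(0,1/6]$ with the following property. Let $0<\eta\le\eta_0$ and $m\ge\exp(C_0(\ln\ln(1/\eta))^2)$. Then there are $n$, a set $\mathcal C\subset[-1,1]^n$ with $|\mathcal C|\le e^m$, a number $\theta\in[0,1]$, and laws $\mu_0,\mu_1$ on $\{\pm1\}^n$ such that:

1. $\mu_0$ and $\mu_1$ agree on every set of at most $c_0m/\eta^2$ coordinates;
2. the function $V(z)=\max_{c\in\mathcal C}\langle c,z\rangle/n$ satisfies
$$\mu_0(V>\theta-\eta)\le\eta^2,\qquad \mu_1(V<\theta+\eta)\le\eta^2 .$$

We turn this into an environment in which the agent may pay to draw $z$. It then uses its actions to name either a vector $c$ or a sure payoff $\theta$.

**Case 1: One draw.** A draw is worth its price under $\mu_1$ but not under $\mu_0$. No planner can tell which law is the true one.

**Case 2: Repeated draws.** Suppose that the model uses $\mu_1$ and the environment uses $\mu_0$. After each bad draw, the model predicts that the next will be good. A plug-in policy therefore pays the price $\Omega(H)$ times.

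**Theorem 4.7.** Let $H\ge3$, $u=\lfloor H/3\rfloor$ and $m=\frac12u\ln A$. Suppose that $(\eta,m)$ satisfies the hypothesis of Theorem 4.6 and that $k\le c_0Lm/\eta^2$.

1. Every planner has loss at least $\eta/120$ for some environment of range $L$ and some order-$k$ model of it.
2. If $u\eta\le1$, some environment of range $L$ has an order-$k$ model whose plug-in policies all have loss at least $H\eta/300$.

In both cases the model has the true mechanisms $f_{h,i}$ and errs only in the joint law of the noise.

### 4.5 Discounted environments

Now let the environment be stationary, with return $(1-\gamma)\mathbb E\sum_{h\ge0}\gamma^hr(s_h,a_h)$. Suppose that each coordinate has at most $d\ge2$ parents and each reward term reads one coordinate. Let $\mathcal E(k)$ be the infimum, over planners, of the worst-case loss from an order-$k$ model.

**Theorem 4.8.** Fix $\gamma\in(0,1)$ and $d$, and let $\alpha=\min\{1/2,\ \ln(1/\gamma)/\ln d\}$. As $k\to\infty$,
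$$\mathcal E(k)\le k^{-\alpha}(\ln k)^{O(1)}\sqrt{\ln A}.$$
Conversely, $\mathcal E(k)=\Omega(k^{-\alpha})$ if $\gamma^2d\ge1$, or if $\ln A\ge\exp(C'(\ln\ln k)^2)$ for a suitable absolute constant $C'$. Implied constants depend only on $\gamma$ and $d$.

## 5 Algorithm

The planner of Theorem 4.5 can be placed between any model learner and any policy optimizer.

> **Algorithm 1: Planning in a Random Subsystem**
>
> **Input:** model $\hat P$, order $k\ge L$, reward terms $r_{h,j}$, sets $U_{h,j}$.
>
> 1. Draw $I$ uniformly from $[B]^{\lfloor k/L\rfloor}$.
> 2. Form an MDP on the coordinates $U_{h,I}$ with reward $r^I$. To simulate a step, give the other coordinates fixed default values, sample from $\hat P_h$, and keep the coordinates in $U_{h+1,I}$.
> 3. Optimize a policy $\pi^I$ in this MDP.
> 4. Execute $\pi^I$ for the whole episode.

It tolerates errors in both components.

**Corollary 5.1.** Suppose that every marginal of $\hat P_h(\cdot\mid s,a)$ on at most $k$ coordinates is within total variation $\zeta$ of the true one, and that step 3 is $\varepsilon'$-optimal. Then Algorithm 1 has loss at most $\Delta+2H\zeta+\varepsilon'$.

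## 6 Conclusion

For rewards that average local terms, a model must capture instantaneous dependence up to order $\Theta(LH\ln A/\varepsilon^2)$. No fixed order works for all horizons, but the state dimension plays no role. Optimizing inside the full model raises the requirement by $\Theta(H^2)$, because the policy can be misled repeatedly by dependence that the model has wrong.

These are worst-case results. The lower-bound constants are very small, and the hard environments have large coordinate alphabets. The sharp order remains open when $H\ln A$ is below the threshold of Theorem 4.2. It is also open whether a particular order-$k$ model, such as the one of maximum entropy, escapes the plug-in lower bound.

## Appendix A: Proofs of the planning results

### A.1 Upper bounds

**Proof of Lemma 4.3.** Use backward induction. The function $\max_aQ^I_{h+1}(\cdot,a)$ reads at most $bL\le k$ coordinates, so it has the same expectation under $P_h$ and $\hat P_h$. Under $P_h$, this expectation reads only the action and $\mathrm{pa}(U_{h+1,I})\subseteq U_{h,I}$. The reward $r^I_h$ also reads only the action and $U_{h,I}$. ∎

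**Proof of Lemma 4.4.** On a fixed trajectory, $G^I$ is the mean of $b$ independent variables in $[0,1]$, each with expectation $G$. Under any policy, a trajectory is at most $A^H$ times as likely as under uniformly random actions. Hoeffding's lemma gives, for $\lambda>0$,
$$\mathbb E_I\mathbb E^{\pi^I}e^{\lambda(G^I-G)}\le A^H\,\mathbb E^{\rm unif}\,\mathbb E_I\,e^{\lambda(G^I-G)}\le A^He^{\lambda^2/(8b)}.$$
By Jensen's inequality, the expected gap is at most $(H\ln A)/\lambda+\lambda/(8b)$. The minimum over $\lambda$ is $\Delta$. ∎

**Proof of Theorem 4.5.** Let $\pi^I$ be greedy for $Q^I$, and let $K$ be either $P$ or $\hat P$. Then
$$Q^*_K\le\mathbb E_IQ^I\le\mathbb E_IQ^{\pi^I}_K+\Delta\le Q^*_K+\Delta ,$$
where $Q^{\pi^I}_K$ is computed with the reward $r$. The first inequality holds because $Q^I$ dominates the $r^I$-value of an optimal policy for $(K,r)$, and $\mathbb E_Ir^I=r$. The second is Lemma 4.4.

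The same two inequalities at the initial state, with no first action fixed, give part 1. The display also gives $\|Q^*_P-Q^*_{\hat P}\|_\infty\le\Delta$. So every action of a plug-in policy is within $2\Delta$ of optimal for $Q^*_P$. Summing over its trajectory bounds the loss by $2H\Delta$. ∎

**Proof of Corollary 5.1.** The coordinates $U_{h,I}$ form an MDP under $P$, and its kernels are within $\zeta$ of those in step 2. By coupling, the returns of any policy in the two MDPs differ by at most $H\zeta$. By Lemma 4.3, $\pi^I$ is therefore $(2H\zeta+\varepsilon')$-optimal for $(P,r^I)$. The optimal return for $r^I$ is on average at least that for $r$. Now apply Lemma 4.4. ∎

### A.2 Lower bounds

**Proof of Theorem 4.7.** Take $n,\mathcal C,\theta,\mu_0,\mu_1$ from Theorem 4.6. Let $D=1$ for part 1 and $D=u$ for part 2. We define environments $P^0,P^1$ that differ only in their noise.

*States.* There are $n$ blocks of $L$ coordinates. Each coordinate is its own only parent. It stores the past actions and a number in $\{-1,0,1\}$, initially $0$. Let $z_i$ be the product of the numbers in block $i$.

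*Noise.* At each step, sample a vector from $\mu_0$ (in $P^0$) or $\mu_1$ (in $P^1$). Independently for each $i$, give block $i$ uniform signs whose product is the $i$th entry of this vector.

*Actions.* In steps $1,\dots,u$, one action means "draw" and the others mean "stop". A draw overwrites all stored numbers with the current noise. Stopping is final, and is forced after $D$ draws. The actions in steps $u+1,\dots,2u$ spell a word. Each $c\in\mathcal C$ has its own word, and the other words mean "safe". Such words exist because $|\mathcal C|\le A^{u/2}<A^u$.

*Rewards.* Let $N$ be the number of draws. Put $y_i=c_iz_i$ if the word names $c$, and $y_i=\theta$ otherwise. In steps $2u+1,\dots,3u$, term $i$ pays $(2+y_i-\eta N/2)/3$. This lies in $[0,1]$ since $\eta D\le1$. All other rewards are zero.

The range is $L$. A set of $k$ coordinates contains at most $k/L$ complete blocks. Its noise signs in incomplete blocks are uniform and independent of the rest. Hence $P^1$ is an order-$k$ model of both environments.

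Define the score $S=\frac1n\sum_iy_i-\theta-\eta N/2$. The return is a constant plus $\frac{u}{3H}\mathbb ES$, and $u\ge H/5$. Moreover,
$$S\le(V(z)-\theta)_+-\eta N/2\le1,$$
with equality in the first inequality for the best word. Stopping at once has best score $0$, since $V(0)=0$.

*Part 1.* Under $P^1$, drawing and then choosing the best word has expected score at least $\eta(1-\eta^2)-\eta/2\ge\eta/4$. Under $P^0$, drawing has expected score at most $\eta^2-\eta/2\le-\eta/4$.

Give the planner the model $P^1$ in both environments. Its first action has the same law in both, so in one of them it is wrong with probability at least $1/2$. There its loss is at least $\frac1{15}\cdot\frac12\cdot\frac\eta4=\eta/120$.

*Part 2.* Let $P^0$ be the environment and $P^1$ the model. Consider a state where drawing is still allowed and $V(z)\le\theta$. By the computation above, the model prefers drawing to stopping by at least $\eta/4$ in score. So every plug-in policy draws.

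Under $P^0$, with probability at least $1-u\eta^2\ge1-\eta$, the first $u$ sampled vectors all have $V\le\theta$. The policy then draws $u$ times and has $S\le-u\eta/2$. Thus
$$\mathbb ES\le-(1-\eta)u\eta/2+u\eta^2\le-u\eta/4 .$$
Comparison with stopping at once gives loss at least $u\eta/60\ge H\eta/300$. ∎

**Proof of Theorem 4.2.** The upper bounds follow from Theorem 4.5. For the lower bounds, apply Theorem 4.7 with $\eta=400\varepsilon$ in part 1 and $\eta=400\varepsilon/H$ in part 2. In both cases the loss exceeds $\varepsilon$. We have $m\ge(H\ln A)/10$ and $1/\eta\le H/\varepsilon$, so the hypotheses hold when $C$ is large and $\varepsilon_0$ is small. ∎

### A.3 Discounting

**Proof of Theorem 4.8.** *Upper bound.* Let $T$ be the largest integer with $(T+1)d^T\le k$. For $h\le T$, replace the reward at step $h$ by the mean of $b_h=\lfloor k/((T+1)d^h)\rfloor$ independently sampled terms. Replace later rewards by zero.

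At any step, the sampled terms and their ancestors involve at most $\sum_hb_hd^h\le k$ coordinates. As in Lemma 4.3, the model therefore yields a policy that is optimal for the modified reward under $P$.

Apply the proof of Lemma 4.4 to step $h$ alone, conditionally on the samples for the other steps. The sampled reward at that step exceeds the true reward, in expectation, by at most
$$\sqrt{(h+1)\ln A/(2b_h)}\le(T+1)\sqrt{d^h\ln A/k}.$$
Since $d^T\le k$, the loss is at most
$$\gamma^{T+1}+(T+1)^2\sqrt{\ln A}\,\max\{k^{-1/2},\gamma^T\}.$$
The claim follows from $T=O(\ln k)$ and $d^T>k/(d(T+2))$.

*Lower bounds.* Let $T$ now be least with $d^T>k$, and take a complete $d$-ary tree of depth $T$. All nodes start at $0$. Each internal node is updated to the product of its children. At every step the leaves receive uniform signs with a prescribed product, and the action chooses whether to flip the first leaf. The reward is $1$ when the root equals $1$, and $0$ otherwise.

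The two choices of product give kernels that agree up to order $k$. The first action determines the reward at step $T+1$, and in one of the two environments it is wrong with probability at least $1/2$. Thus
$$\mathcal E(k)\ge\tfrac12(1-\gamma)\gamma^{T+1}=\Omega\big(k^{-\ln(1/\gamma)/\ln d}\big).$$
This settles the case $\gamma^2d\ge1$.

Otherwise use Theorem 4.7(1) with $H=3$, $L=1$ and $\eta=k^{-1/2}$. Its hypotheses hold for large $k$ by the assumption on $A$. The stored action list serves as a clock, so the environment can be made stationary, with zero reward after three steps. Discounting changes the loss by a constant factor, and so $\mathcal E(k)=\Omega(k^{-1/2})$. ∎

## Appendix B: Proof of Theorem 4.6

Notation in this appendix is local. We first construct two laws that short patterns can distinguish but functions of small linear degree cannot. We then convert the patterns into averages.

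A function on $\Sigma^N$ has *degree less than $k$* if it is a sum of functions that each read fewer than $k$ coordinates. For $x\in\Sigma^N$, write $X=\{(i,x_i):i\in[N]\}$. A *pattern of width $w$* is a set of $w$ pairs in $[N]\times\Sigma$ with distinct first entries.

An **instance** with parameters $(N,k,w,\xi,\delta)$ consists of a finite alphabet $\Sigma$, a nonempty family $\mathcal T$ of patterns of width $w$, and laws $\nu_0,\nu_1$ on $\Sigma^N$, such that:

- $|\nu_1(p)-\nu_0(p)|\le\delta\|p\|_\infty$ for every $p$ of degree less than $k$;
- the function $F(x)=\max_{T\in\mathcal T}|T\cap X|/w$ satisfies $\nu_0(F>\xi)\le\delta$ and $\nu_1(F<1-\xi)\le\delta$.

The instance is *$\ell$-compact* if $|\Sigma|=2^\ell$ and $|\mathcal T|\le16^w$.

We use the following consequence twice. Suppose that $\delta\le1$, that $\|\Phi\|_\infty\le1$, and that $\Phi$ is uniformly within $\zeta$ of a function of degree less than $k$. Then
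$$|\nu_1(\Phi)-\nu_0(\Phi)|\le\delta(1+\zeta)+2\zeta\le\delta+3\zeta.\tag{1}$$

### B.1 Sharing

**Lemma B.1.** Take an instance with parameters $(N,k,w,\xi,\delta)$, and integers $\ell\ge7$ and $t\ge1$ with $N|\Sigma|\le2^{\ell t}$. Then there is an $\ell$-compact instance with parameters $(\ell tN,\ tk,\ \ell tw,\ \xi+6/\ell,\ \delta)$.

**Proof.** Let $q=2^\ell$. There is a $4t\times\ell t$ matrix $G$ over $\mathbb F_q$ such that:

(a) any $t$ columns of its top $3t$ rows are linearly independent;

(b) $vG$ has fewer than $6t$ zeros for every $v\ne0$.

Indeed, there are $2^{\ell t}=q^t$ sets of columns. A uniform matrix violates (a) with probability at most $q^tq^tq^{-3t}$, and (b) with probability at most $q^{4t}q^tq^{-6t}$. The sum is $2q^{-t}<1$.

Embed $\Sigma$ in $\mathbb F_q^t$. Encode each symbol $x_i$ as the block $(v_i,x_i)G$, with independent uniform $v_i\in\mathbb F_q^{3t}$. The new laws are the images of $\nu_0,\nu_1$.

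By (a), any $t$ entries of a block are uniform, whatever $x_i$ is. A function of fewer than $tk$ entries reads more than $t$ entries in fewer than $k$ blocks. So its conditional expectation given $x$ reads fewer than $k$ coordinates. This proves the first requirement.

Form the new patterns by replacing each symbol of an old pattern with any of its encodings. Their number is at most $(N|\Sigma|)^wq^{3tw}\le16^{\ell tw}$. By (b), encodings of different symbols agree in fewer than $6t$ places. Hence the new function $F'$ satisfies $F\le F'\le F+6/\ell$ for every encoding of $x$. ∎

### B.2 Hiding

**Lemma B.2.** Let $d\ge1$ be an integer, $K\ge4$ and $\sigma=4Kd$. There are finitely supported laws $\lambda_0$ on $\{0\}\cup[K,\infty)$ and $\lambda_1$ on $[1,\infty)$ whose moments agree up to order $d$, and which both satisfy $\mathbb E[Ye^{Y/\sigma}]\le12$.

**Proof.** Let $Z=\{1,K\}\cup\{2Kj^2:1\le j\le d\}$. For every polynomial $p$ of degree at most $d$, Lagrange interpolation gives
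$$p(0)=\sum_{z\in Z}\omega_zp(z),\qquad \omega_z=\prod_{z'\in Z\setminus\{z\}}\frac{z'}{z'-z}.$$
Since $\sum_{z\in Z\setminus\{1\}}1/z\le1/2$, we have $0<\omega_1\le2$. Since $\prod_{j\ge1}(1-\frac1{2j^2})\ge\frac13$, we have $|\omega_K|\le3/(K-1)\le4/K$. For $z=2Kj^2$,
$$|\omega_z|=\frac{2}{(z-1)(2j^2-1)}\cdot\frac{(d!)^2}{(d-j)!\,(d+j)!}\le\frac{16}{7zj^2}\,e^{-z/\sigma}.$$
Here we used that the ratio of factorials is $\prod_{i=1}^j(1-\frac j{d+i})\le e^{-j^2/(2d)}$. Therefore
$$\sum_z|\omega_z|\,ze^{z/\sigma}\le2e^{1/16}+4e^{1/4}+\tfrac{16}7\cdot\tfrac{\pi^2}6<12 .$$

Let $\lambda_1$ have weights proportional to the positive $\omega_z$. Let $\lambda_0$ have weights proportional to $1$ at the origin and to $|\omega_z|$ where $\omega_z<0$. Taking $p=1$ shows that the two normalizing constants are equal, and they are at least $1$. The interpolation identity then gives the equality of moments. ∎

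**Lemma B.3.** Take an $\ell$-compact instance with parameters $(N,k,w,\xi,\delta)$ and $\delta\le1$. Let $q=2^\ell$, let $d\ge1$ be an integer, and let $t\le\min\{k,w\}$. Then there is an instance with alphabet size $Nq+1$ and parameters
$$\big(12\ell q(N+12kd^2),\ \ kd,\ \ w,\ \ \xi+7/\ell,\ \ \delta+6e^{-t}\big).$$

**Proof.** Apply Lemma B.2 with $K=12q$, so that $\sigma=48qd$. Markov's inequality gives $\lambda_0(Y\ne0)\le1/q$. Since $e^y-1\le ye^y$, both laws satisfy $\mathbb Ee^{Y/\sigma}\le1+12/\sigma$. Put
$$W=12Nq+3\sigma kd=12q(N+12kd^2).$$

Given $x$, draw independent weights $Y_j$ for $j\in[N]\times\Sigma$, using $\lambda_1$ if $j\in X$ and $\lambda_0$ otherwise. Let $v=\sum_jY_j/W$. If $v\le1$, output a list of $\ell W$ independent symbols, each equal to $j$ with probability $Y_j/W$ and blank otherwise. If $v>1$, output only blanks. The new laws are the images of $\nu_0,\nu_1$.

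*Overflow.* We have $\mathbb Ee^{vW/\sigma}\le e^{12Nq/\sigma}=e^{W/\sigma-3kd}$. For $v>1$,
$$(4v)^{kd}\le e^{2kdv}\le e^{vW/\sigma}\,e^{-(W/\sigma-2kd)}.$$
Hence
$$\mathbb P(v>1)\le\mathbb E\big[(4v)^{kd}\,\mathbf 1_{v>1}\big]\le e^{-kd}.\tag{2}$$

*Degree.* Let $p$ be a function of the list with degree less than $kd$ and $\|p\|_\infty\le1$. On the simplex $\{y\ge0,\ \sum_jy_j\le W\}$, its expectation under weights $y$ is a polynomial $f(y)$ of total degree less than $kd$, and $|f|\le1$ there.

Restrict $f$ to a ray from the origin. Chebyshev's bound on polynomial growth outside an interval gives $|f(Y)|\le(4v)^{kd}$ when $v>1$. By (2), $\mathbb E[p\mid x]$ is within $2e^{-kd}$ of $\mathbb E[f(Y)\mid x]$.

In each monomial of $f$, fewer than $k$ variables have exponent above $d$. The moments of the other variables do not depend on $x$. So $\mathbb E[f(Y)\mid x]$ has degree less than $k$, and (1) gives the first requirement.

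*Patterns.* A new pattern places the $w$ elements of some $T\in\mathcal T$ at any distinct positions of the list. Thus $F'=\max_T|T\cap S|/w$, where $S$ is the set of listed symbols.

Fix a pattern $T$ that attains $F(x)$. When $v\le1$, any given $i$ elements of $T\cap X$ are all absent from $S$ with probability at most $(1-i/W)^{\ell W}\le e^{-\ell i}$. So at least $2w/\ell$ are absent with probability at most $2^we^{-2w}\le e^{-w}$.

An element outside $X$ can be listed only if its weight is nonzero. These events are independent, each with probability at most $2^{-\ell}$. So some pattern contains at least $7w/\ell$ such elements with probability at most $16^w2^w2^{-7w}\le e^{-w}$.

Together with (2), this gives $|F'-F|\le7/\ell$ except with probability $3e^{-t}$. ∎

### B.3 Iteration

Hiding raises $k/w$, and sharing restores compactness. With suitable parameters, each round also reduces the bound on $N/k$ to its two-thirds power.

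**Lemma B.4.** There is an absolute constant $C_1$ such that, for $R\ge100$ and $\bar w\ge\exp(C_1(\ln\ln R)^2)$, there is an instance with $|\mathcal T|\le16^w$ and
$$\bar w/2\le w\le\bar w,\quad Rw\le k\le2Rw,\quad k\le N\le C_1k,\quad \xi\le\tfrac14,\quad \max\{\delta,e^{-w}\}\le R^{-2}.$$

**Proof.** Let $\ell_0=200$, $\ell_j=\lfloor3\ell_{j-1}/2\rfloor$ and $q_j=2^{\ell_j}$. Let $R_0=1/\ell_0$ and $R_j=R_{j-1}q_j^6/\ell_j$, and take the least $r$ with $R_r\ge R$. Since $R_j\ge q_j$ for $j\ge1$, we have $\ell_r=O(\ln R)$ and $r=O(\ln\ln R)$.

Put $d_j=q_j^6$ for $j<r$, and $d_r=\lceil R\ell_r/R_{r-1}\rceil\le q_r^6$. Let $t=\lceil C_2\ln R\rceil$, with $C_2$ a large absolute constant.

Start with one bit, the pattern $\{(1,1)\}$, and point masses at $0$ and $1$. This instance has parameters $(1,1,1,0,0)$. Apply Lemma B.1 with $(\ell_r,t)$, after which $k,w\ge t$. Then, for $j=r,\dots,1$, apply Lemma B.3 with $d_j$, followed by Lemma B.1 with $(\ell_{j-1},t)$. In the last application of Lemma B.1 only, replace $t$ by an integer $t'\ge t$ chosen below.

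*Length.* Every step preserves $k\le N$. We claim that $N/k\le q_j^6d_j$ on entering round $j$. For $j=r$ the ratio is $\ell_r$. If the claim holds for $j$, then after that round
$$N/k\le\ell_{j-1}\cdot12\ell_jq_j\,(q_j^6+12q_j^6)\le q_j^8\le q_{j-1}^{12}.$$
This proves the claim, and gives $N\le q_0^{12}k$ at the end.

*The hypothesis of Lemma B.1.* After each use of Lemma B.3, we have $k\le t^r\prod_jd_j$ and $|\Sigma|\le N\le q_r^8k$. Thus $\log_2(N|\Sigma|)=O(\ln R+r\ln t)$, which is at most $t$ when $C_2$ is large.

*Errors.* Since $\ell_j\ge200\cdot1.4^j$, we have $\xi\le13\sum_{j\ge0}1/\ell_j<1/4$. Also $\delta\le6re^{-t}\le R^{-2}$ and $e^{-w}\le e^{-t}\le R^{-2}$.

*Width.* At the end, $k/w=R_{r-1}d_r/\ell_r\in[R,2R]$. Moreover $w=w_*t'$, where
$$w_*t\le(\ell_rt)^{r+1}\le\exp(C_1(\ln\ln R)^2)$$
for large $C_1$. Take $t'=\lfloor\bar w/w_*\rfloor$. ∎

### B.4 From patterns to averages

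**Proof of Theorem 4.6.** Apply Lemma B.4 with $R=1/(3200C_1\eta^2)$ and $\bar w=m/3$. Its hypotheses hold when $\eta_0$ is small and $C_0$ is large, and we may also assume $8R^{-2}\le\eta^2$. Note that $|\mathcal T|\le16^w\le e^m$.

Put $n=12800N$, $\alpha=N^{-1/2}$ and $\beta=w^{-1/2}$. Let $g_1,\dots,g_n$ be independent uniform sign vectors indexed by $[N]\times\Sigma$, and write $g_i(T)=\sum_{j\in T}g_{i,j}$. Define
$$c_{T,i}=\sin(\beta g_i(T)),\qquad V_g(z)=\max_{T\in\mathcal T}\langle c_T,z\rangle/n .$$
Given $g$ and $x$, draw independent signs $z_i$ with means $\sin(\alpha g_i(X))$. Let $\nu_0^g$ and $\nu_1^g$ be the resulting laws of $z$ when $x\sim\nu_0$ and $x\sim\nu_1$.

**Step 1: $V_g$ separates the two laws.** Fix $x$ and $T$, and let $v=|T\cap X|$. Over the randomness of $g$ and $z$, the products $c_{T,i}z_i$ are independent and lie in $[-1,1]$. We use $2\sin a\sin b=\cos(a-b)-\cos(a+b)$ and $\mathbb E\cos(\sum_j a_jg_{i,j})=\prod_j\cos a_j$. The common mean is
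$$\frac\kappa2\big[(1+\tau)^v-(1-\tau)^v\big],$$
where
$$\kappa=\cos^N\!\alpha\,\cos^w\!\beta\in[\tfrac14,1],\qquad \tau=\tan\alpha\tan\beta\in[\alpha\beta,4\alpha\beta].$$

We have $w\tau\le4/\sqrt R\le0.4$. So the mean lies between $\kappa v\tau$ and $\kappa\sinh(v\tau)\le1.1\,\kappa v\tau$. Let $\rho=\kappa w\tau$. Since $N\le2C_1Rw$,
$$10\eta\le\tfrac14\sqrt{w/N}\le\rho\le0.4 .$$

If $F(x)\le1/4$, every pattern has mean at most $0.3\rho$. If $F(x)\ge3/4$, some pattern has mean at least $0.7\rho$. By Hoeffding's inequality, a one-sided deviation of $0.1\rho$ has probability at most $e^{-n\rho^2/200}\le e^{-4w}$. A union bound over at most $16^w$ patterns gives
$$\mathbb E_g\,\nu_0^g(V_g>0.4\rho)\le\delta+e^{-w},\qquad \mathbb E_g\,\nu_1^g(V_g<0.6\rho)\le\delta+e^{-w}.\tag{3}$$

**Step 2: Low-degree functions do not separate them.** Let $\lambda=64\cdot12800\,C_1$ and $k_1=\lfloor k/(8\ln\lambda)\rfloor$. Let $\delta_g$ be the maximum of $\nu_1^g(p)-\nu_0^g(p)$ over multilinear $p$ of degree at most $k_1$ with $|p|\le1$ on the cube. Let $p_g$ attain it. For $\zeta\in\mathbb C$, define the entire function
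$$\Phi_x(\zeta)=\mathbb E_g\,p_g\big(\sin(\zeta\alpha g_1(X)),\dots,\sin(\zeta\alpha g_n(X))\big).$$
Then $|\Phi_x(1)|\le1$ and $\mathbb E_g\delta_g=\mathbb E_{x\sim\nu_1}\Phi_x(1)-\mathbb E_{x\sim\nu_0}\Phi_x(1)$.

For $y\in\mathbb C^n$, multilinear interpolation gives $|p_g(y)|\le\prod_i(1+|y_i|)$. The polynomial $s\mapsto p_g(sy)$ has degree at most $k_1$. So its modulus at $1$ is at most $\lambda^{k_1}$ times its maximum on $|s|=1/\lambda$, which gives
$$|p_g(y)|\le\lambda^{k_1}\prod_i(1+|y_i|/\lambda).$$
For $|\zeta|=2$,
$$\mathbb E|\sin(\zeta\alpha g_i(X))|\le\mathbb E\cosh(2\alpha g_i(X))=\cosh^N(2\alpha)\le e^2<8 .$$
Independence of the $g_i$ now gives $|\Phi_x(\zeta)|\le\lambda^{k_1}e^{8n/\lambda}\le e^{k/4}$ on this circle.

Each $g_i(X)$ is a sum of functions of single coordinates of $x$. So the $j$th Taylor coefficient of $\Phi_x$ at $0$ has degree at most $j$ as a function of $x$. By Cauchy's estimate, the terms with $j\ge k$ contribute at most $2e^{k/4}2^{-k}\le e^{-w}$ at $\zeta=1$, where we used $k\ge100w$. From (1),
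$$\mathbb E_g\delta_g\le\delta+3e^{-w}.\tag{4}$$

**Step 3: Exact agreement.** By (3) and (4), there is a $g$ for which $\delta_g$ and the two failure probabilities sum to at most $3\delta+5e^{-w}\le8R^{-2}\le\eta^2$. Fix this $g$.

By the Hahn–Banach theorem, there is a signed measure $\chi=\chi_+-\chi_-$ with $\|\chi\|_1\le\delta_g$ that agrees with $\nu_1^g-\nu_0^g$ on all functions of degree at most $k_1$. These include the constants, so $\chi_+$ and $\chi_-$ have equal mass.

Let $\mu_0$ and $\mu_1$ be the normalizations of $\nu_0^g+\chi_+$ and $\nu_1^g+\chi_-$. They agree on every set of at most $k_1$ coordinates. Each failure probability grows by at most $\delta_g$, and so remains at most $\eta^2$.

Take $\mathcal C=\{c_T:T\in\mathcal T\}$ and $\theta=\rho/2$. Since $0.1\rho\ge\eta$, claim 2 holds. Since $k\ge Rm/6=\Omega(m/\eta^2)$ and $\lambda$ is an absolute constant, claim 1 holds. ∎
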